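\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\setlist{topsep=3pt,itemsep=2pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bcost}{\mathcal{B}}
\newcommand{\Vsp}{\mathcal{V}}
\newcommand{\Oh}[1]{O\!\left(#1\right)}
\newcommand{\Fill}{\textsc{Fill}}

\title{Stencil Computations on a Moving Interval:\\
  A Short Proof by a Change of Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a three-point stencil on an interval of integers whose endpoints may
jump by any amount at each of $T\ge2$ timesteps. The jumps are revealed online, a
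unit-cost oracle supplies the boundary values, and the last slice is the output.
Let $N$ be the initial width, and let $\bcost$ be $T$ plus the distance the
endpoints travel. For linear updates whose coefficients depend on time alone,
over a ring that supports the Fast Fourier Transform, Gregory~\cite{gregory2026}
gave a schedule with work $\Oh{(\bcost+N)\log T\log(N+\bcost)}$ and span
$\Oh{T\log T\log(N+\bcost)}$.

We give a shorter proof of these bounds, using a different schedule. We measure
time by a clock that ticks once per timestep and once per cell of boundary
travel. On this clock the boundary has speed at most one, so a binary counter can
decide how much of the solution to keep near each endpoint. Correctness is one
loop invariant, and the cost is a harmonic sum.

Under the same assumptions our schedule has work $\Oh{(N+\bcost\log T)\log T}$
and span $\Oh{T(\log^2T+\log(N+\bcost))}$, both within the original bounds. We
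prove that the whole run is exact, and for this the update need only be local.
The one imported result is convolution by the radix-two FFT.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{stencil computation}, each cell of a grid takes its next value from
the current values of the cells around it. If the rule is linear and the same at
every cell, then $k$ timesteps amount to one convolution with a kernel of radius
$k$. Such a \emph{superstep} can be evaluated by FFT without visiting the slices
in between~\cite{ahmad2021fast}.

\paragraph{The difficulty.}
A superstep ignores boundary values, so its result is wrong near the boundary.
Cells there must be updated often, while cells far inside can wait. When the
boundary may jump without warning, a cell that has waited for a long time can be
needed at once. A schedule must always have enough stored to recover such a cell
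cheaply.

\paragraph{The setting.}
We use the model of~\cite{gregory2026}. The region at time $t\in\{0,\dots,T\}$ is
a nonempty interval $I(t)=[a_t,b_t)$ of integers, and $N=b_0-a_0$. Nothing
restricts how the endpoints move, and $I(t)$ is announced only at step $t$. The
stencil has radius one and may change at every step. An oracle gives the values
of those cells of $I(t)$ that would need an input from outside $I(t-1)$. The task
is to output the values on $I(T)$. We take $T\ge2$, and $\log$ is to base two.

\paragraph{The parameter.}
Define the \emph{clock} by $\tau_0=0$ and
\begin{equation}
  \label{eq:clock}
  \tau_t \;=\; \tau_{t-1}+1+|a_t-a_{t-1}|+|b_t-b_{t-1}| .
\end{equation}
Its final reading $\bcost=\tau_T\ge T$ is the parameter of~\cite{gregory2026}.
There it enters only the analysis. Here the running clock also determines the
schedule.

\subsection{Prior work and how it argues}
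\label{sec:prior}

Ahmad et al.~\cite{ahmad2021fast,ahmad2023fast} handle a fixed boundary by taking
a superstep and then repairing the cells that the boundary can influence. We use
the same device. Particular free boundaries from option pricing are treated
in~\cite{ahmad2024fast}. Bentley et al.~\cite{bentley2025} compose time-varying
kernels in a product tree, and let a boundary move by one stencil radius per
step.

Gregory~\cite{gregory2026} removes the speed limit. His main result, Theorems
5.2, 6.8 and 6.9 there, is the one we reprove, and we know of no other proof of
it. His schedule is dyadic in $t$. A window of time then has two unrelated sizes,
its duration and the boundary's travel, and the sets to be computed depend on the
whole trajectory inside the window. The proof describes those sets by cursors and
shells, encloses each shell in a hull, bounds the hull in terms of both sizes,
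and sums the terms level by level. This takes eleven auxiliary statements.

That paper also says that it does not prove its algorithm correct from end to
end. One thing left to show is that the inputs of each superstep are available.
For a wide stationary region, for instance, the first shell at an even time reads
cells that were deferred at the preceding odd time.

We keep Gregory's observation that the boundary's activity over any window fits
in two intervals. \textbf{We make the schedule dyadic in $\tau_t$ instead of
$t$.} A window now has a single size. Apart from the output, every set we compute
is a pair of intervals centred at the endpoints, with a radius prescribed by the
schedule. There are no cursors, shells or hulls to measure, and no sum over
levels.

\subsection{Results}
\label{sec:results}

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lccl@{}}
\toprule
& Work & Span & Proved exact \\
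\midrule
Gregory~\cite{gregory2026} & $\Oh{(\bcost{+}N)\log T\log(N{+}\bcost)}$
  & $\Oh{T\log T\log(N{+}\bcost)}$ & each superstep \\
This paper & $\Oh{(N{+}\bcost\log T)\log T}$
  & $\Oh{T(\log^2T+\log(N{+}\bcost))}$ & the whole run \\
\bottomrule
\end{tabular}
\caption{Bounds for a linear three-point stencil on one moving interval, in the
model of Section~\ref{sec:model}. Since $2\le T\le\bcost$, the bounds in the
second row imply those in the first.}
\label{tab:compare}
\end{table}

We prove two statements about Algorithm~\ref{alg:main}, for every trajectory.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Exactness} (Theorem~\ref{thm:exact}). For any update of radius one,
  linear or not, the algorithm reads only values it has stored and returns the
  correct last slice. It holds the time-$t$ values around both endpoints before
  step $t+1$ is announced, so the boundary's next move may depend on them.
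\item \textbf{Work and span} (Theorem~\ref{thm:cost}). For linear updates with
  coefficients independent of position, over a ring that supports the FFT, it
  meets the bounds in Table~\ref{tab:compare}. These include the oracle calls and
  the construction of all kernels.
\end{enumerate}

\paragraph{Scope.}
As in~\cite[Definition~3.4]{gregory2026}, the required output is the last slice
alone. Costs count exact ring operations. We do not treat that paper's side
results on outward movement, offline span or several regions, and our proof has
not been machine-checked.

\paragraph{Roadmap.}
Section~\ref{sec:related} credits the scheduling rule, Section~\ref{sec:model}
states the model, and Section~\ref{sec:algorithm} gives the algorithm. The proof
consists of three short lemmas and the two theorems, in
Sections~\ref{sec:correctness} and~\ref{sec:accounting}.
Section~\ref{sec:discussion} adds two remarks.

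\section{Related work}
\label{sec:related}

\paragraph{Binary counters.}
Doing a job of size $2^i$ once every $2^i$ steps is a standard way to make a
batch computation online. It underlies the online multiplication of Fischer and
Stockmeyer~\cite{fischer1974}, the logarithmic method of Bentley and
Saxe~\cite{bentleysaxe1980}, and the schedule of~\cite{gregory2026}.

\paragraph{Counters with unequal increments.}
The weighted rule we use comes from searching and sorting. Mehlhorn's bisection
method~\cite{mehlhorn1977} lays weights end to end and cuts at dyadic points.
Munro and Wild's Powersort~\cite{munro2018} carries this out from left to right
with a stack. Our heights are a variant of their node powers, our inner loop is
their stack rule, and Lemma~\ref{lem:sum} corresponds to their $\Oh{n\log r}$
bound for merging $r$ runs of total length $n$. What we add is the application of
this rule to a moving boundary. The two facts we need about it are proved below.

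\section{Model and cost}
\label{sec:model}

\subsection{The recurrence on the whole line}

\begin{definition}[Stencil]
\label{def:stencil}
Values lie in a set $\Vsp$. Step $t\ge1$ has an update $\varphi_t$, which maps
functions $\mathbb Z\to\Vsp$ to such functions and is \emph{local}:
$\varphi_t(g)(x)$ depends on $g$ only through $g(x-1),g(x),g(x+1)$. The stencil
is \emph{linear} if $\Vsp$ is a commutative ring and
$\varphi_t(g)(x)=\sum_{|j|\le1}c_{t,j}\,g(x-j)$. For $s\le t$ put
$\Phi_{s,t}=\varphi_t\circ\dots\circ\varphi_{s+1}$, with $\Phi_{t,t}$ the
identity.
\end{definition}

\begin{definition}[Oracle cells and solution]
\label{def:solution}
The \emph{oracle cells} of step $t$ are
$O_t=\{x\in I(t): x\le a_{t-1}\text{ or }x\ge b_{t-1}-1\}$. Let $u_0$ be the
given data on $I(0)$ and a fixed value, zero in the linear case, elsewhere. For
all $x\in\mathbb Z$ let
\begin{equation}
  \label{eq:rec}
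  u_t(x)=
  \begin{cases}
    \operatorname{oracle}(t,x) & \text{if } x\in O_t,\\
    \varphi_t(u_{t-1})(x) & \text{otherwise.}
  \end{cases}
\end{equation}
The required output is $u_T$ on $I(T)$.
\end{definition}

A cell of $I(t)\setminus O_t$ reads only cells of $I(t-1)$. So the values outside
the region never affect those inside, and on $I(t)$ the function $u_t$ is the
solution considered in~\cite{gregory2026}. Letting the recurrence run everywhere
spares us from intersecting any set with the region.

\subsection{Cost model and the convolution primitive}

We measure work and span in the binary-forking model~\cite{blelloch2020}, where a
parallel loop over $n$ items has span $\Oh{\log 2n}$. Ring operations, index
operations and oracle calls have unit cost, and the oracle calls of one step may
run in parallel. A ring \emph{supports the FFT} if $2$ is invertible in it and it
has principal roots of unity of the power-of-two orders used.

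\begin{theorem}[Convolution~\cite{cooley1965,stockham1966}]
\label{thm:fft}
Over a ring that supports the FFT, sequences of lengths $m\le n$ can be convolved
with $\Oh{n\log 2m}$ work and $\Oh{\log 2n+\log^2 2m}$ span.
\end{theorem}

This is the usual overlap-add method. Cut the longer sequence into pieces of
length $m$ and convolve them in parallel by radix-two FFTs, each of which is
$\Oh{\log 2m}$ parallel loops of length $\Oh m$. Every output entry is then a sum
of at most two terms.

By locality, evaluating $\Phi_{s,t}(g)$ on a set $X$ reads $g$ only within
distance $t-s$ of $X$. For a linear stencil we store $\Phi_{s,t}$ as its kernel,
of length $2(t-s)+1$. Composing two operators is then one convolution, and so is
evaluating an operator on an interval. For a general stencil an operator is a
list of updates, and we claim no cost bound.

\section{The algorithm}
\label{sec:algorithm}

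\subsection{Zones and heights}

\begin{definition}[Zone]
Let $\rho_t(x)=\min(|x-a_t|,|x-b_t|)$. The \emph{zone} of radius $r$ at time $t$
is $Z_t(r)=\{x\in\mathbb Z:\rho_t(x)\le r\}$.
\end{definition}

A zone consists of at most two intervals and has at most $4r+2$ cells. Values on
it are kept in one array per interval.

\begin{definition}[Height and parent]
For $1\le t\le T$, the \emph{height} $h_t$ is the largest power of two that
divides some integer in $(\tau_{t-1},\tau_t]$. Put $h_0=\infty$. The
\emph{parent} $\pi(t)$ is the largest $s<t$ with $h_s>h_t$.
\end{definition}

The height is found in $\Oh{\log 2h_t}$ operations by trying $1,2,4,\dots$ in
turn.

\subsection{The schedule}

Step $t$ leaves behind a \emph{record}: the parent $\pi(t)$, the operator
$\Phi_{\pi(t),t}$, and the values $U_t$ of $u_t$ on $Z_t(4h_t)$. At time $0$ we
have $U_0=u_0$ on all of $\mathbb Z$, since it is constant outside $I(0)$.

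To make its record, step $t$ needs $u_{t-1}$ on a zone of radius proportional to
$h_t$. It starts from $v=U_{t-1}$ and enlarges the zone using older and older
records $s$, keeping $\Phi=\Phi_{s,t-1}$ as it goes. It has one subroutine, a
superstep followed by a repair.

\begin{quote}
$\Fill(X)$: evaluate $\Phi(U_s)$ on $X$, into fresh arrays. On
$X\cap Z_{t-1}(\tau_{t-1}-\tau_s)$, overwrite the result with the values in $v$.
Let this be the new $v$.
\end{quote}

\begin{algorithm}[ht]
\caption{The schedule; the extra pass $t=T+1$ produces the output}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T+1$}
  \State if $t\le T$, receive $I(t)$ and $\varphi_t$ and compute $\tau_t$ and
    $h_t$; otherwise set $h_t\gets\tau_T$
  \State $s\gets t-1$;\quad $\Phi\gets\mathrm{id}$;\quad $v\gets U_{t-1}$
    \Comment{by reference}
  \While{$h_s\le h_t$}\label{line:test}
    \State $\Fill(Z_{t-1}(2h_s))$\label{line:inner}
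    \State $\Phi\gets\Phi\circ\Phi_{\pi(s),s}$;\quad $s\gets\pi(s)$
  \EndWhile
  \If{$t=T+1$}
    \State $\Fill(I(T))$;\quad \textbf{return} $v$\label{line:out}
  \EndIf
  \State $\Fill(Z_{t-1}(6h_t))$\label{line:last}
  \State compute $U_t$ on $Z_t(4h_t)$ from $v$, cell by cell,
    using~\eqref{eq:rec}\label{line:step}
  \State store the record $(s,\ \varphi_t\circ\Phi,\ U_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A worked example}

Let $T=6$ and $I(0)=[0,100)$. The right endpoint stays fixed, and the left one
moves as shown.

\begin{center}
\begin{tabular}{@{}rrrrrl@{}}
\toprule
$t$ & $a_t$ & $\tau_t$ & $h_t$ & $\pi(t)$ & loop body runs for \\
\midrule
1 & 0 & 1  & 1 & 0 & none \\
2 & 0 & 2  & 2 & 0 & $s=1$ \\
3 & 6 & 9  & 8 & 0 & $s=2$ \\
4 & 6 & 10 & 2 & 3 & none \\
5 & 5 & 12 & 4 & 3 & $s=4$ \\
6 & 5 & 13 & 1 & 5 & none \\
output & & & & & $s=6,5,3$ \\
\bottomrule
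\end{tabular}
\end{center}

The jump at step $3$ carries the clock past $8$, so that step stores a zone of
radius $32$. Step $5$ later fills $Z_4(24)$ from this record, which needs $u_3$
only on $Z_3(25)$.

\section{Correctness}
\label{sec:correctness}

Let $s\le t$. By~\eqref{eq:clock}, each endpoint moves at most
$(\tau_t-\tau_s)-(t-s)$ between these times. The triangle inequality therefore
gives
\begin{equation}
  \label{eq:lip}
  |\rho_t(x)-\rho_s(y)|\;\le\;\tau_t-\tau_s
  \qquad\text{whenever } |x-y|\le t-s .
\end{equation}

\begin{lemma}[A superstep errs only in a zone]
\label{lem:free}
For $0\le s\le t\le T$, we have $u_t=\Phi_{s,t}(u_s)$ outside
$Z_t(\tau_t-\tau_s)$.
\end{lemma}

\begin{proof}
Use induction on $t$, the case $t=s$ being trivial. Let $t>s$ and
$\rho_t(x)>\tau_t-\tau_s$. Each cell of $O_t$ lies in $[a_t,a_{t-1}]$ or in
$[b_{t-1}-1,b_t)$, so it has $\rho_t\le\tau_t-\tau_{t-1}$. Hence $x\notin O_t$
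and $u_t(x)=\varphi_t(u_{t-1})(x)$. By~\eqref{eq:lip}, the cells $x-1,x,x+1$ all
have $\rho_{t-1}>\tau_{t-1}-\tau_s$, so $u_{t-1}$ agrees with $\Phi_{s,t-1}(u_s)$
on them. Now apply locality.
\end{proof}

\begin{lemma}[Low steps take few ticks]
\label{lem:gap}
Let $h$ be a power of two and $0\le s\le t\le T$. If $h_q<h$ for all $s<q\le t$,
then $\tau_t-\tau_s<h$.
\end{lemma}

\begin{proof}
The interval $(\tau_s,\tau_t]$ contains no multiple of $h$.
\end{proof}

\begin{theorem}[Exactness]
\label{thm:exact}
For every local stencil and every trajectory, Algorithm~\ref{alg:main} reads only
stored values, makes the correct record at each step, and returns $u_T$ on
$I(T)$. Step $t$ uses no information about later steps.
\end{theorem}

\begin{proof}
The last claim is visible in the algorithm. For the others, fix $t\le T+1$ and
assume that the earlier records are correct. We show that at every test on
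line~\ref{line:test}, with $d=\tau_{t-1}-\tau_s$,
\begin{enumerate}[label=(\alph*)]
\item every $q$ with $s<q<t$ has $h_q<h_s$ and $h_q\le h_t$;
\item $\Phi=\Phi_{s,t-1}$, and $v$ holds $u_{t-1}$ on a set containing
  $Z_{t-1}(d)$.
\end{enumerate}
Both hold at the first test, where $s=t-1$ and $d=0$.

\emph{A call to \Fill.} Assume (a) and (b), and that $s=0$ or
$X\subseteq Z_{t-1}(3h_s)$. Then $\Fill(X)$ yields $u_{t-1}$ on $X$. Indeed, its
inputs are stored. This is clear for $s=0$. For $s>0$, (a) and
Lemma~\ref{lem:gap} give $d<h_s$, so by~\eqref{eq:lip} the inputs lie in
$Z_s(3h_s+d)\subseteq Z_s(4h_s)$. Its result is correct inside $Z_{t-1}(d)$ by
(b), and outside by Lemma~\ref{lem:free}.

\emph{The loop body.} Here $h_s\le h_t$, so $s>0$. By (a) and the definition of
the parent, every $q$ with $\pi(s)<q<t$ has $h_q\le h_s<h_{\pi(s)}$. So (a) is
preserved, and Lemma~\ref{lem:gap} gives
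\begin{equation}
  \label{eq:inner}
  \tau_{t-1}-\tau_{\pi(s)}<2h_s .
\end{equation}
Line~\ref{line:inner} yields $u_{t-1}$ on $Z_{t-1}(2h_s)$, so (b) is preserved
too.

\emph{After the loop.} Now $h_s>h_t$. If $t=T+1$, this forces $s=0$, as no finite
height exceeds $\tau_T$, and line~\ref{line:out} returns $u_T$ on $I(T)$.
Otherwise (a) shows that $s=\pi(t)$, and Lemma~\ref{lem:gap} gives
\begin{equation}
  \label{eq:outer}
  \tau_t-\tau_{\pi(t)}<2h_t .
\end{equation}
Finite heights are powers of two, so $6h_t\le3h_s$, and line~\ref{line:last}
yields $u_{t-1}$ on $Z_{t-1}(6h_t)$. By~\eqref{eq:lip} and~\eqref{eq:outer}, this
zone contains every cell within distance one of $Z_t(4h_t)$. So
line~\ref{line:step} has its inputs, and the new record is correct.
\end{proof}

\section{The accounting}
\label{sec:accounting}

Each step is paid for twice, when its record is made and when the loop passes
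over it. Both costs are governed by its height.

\begin{lemma}[Total height]
\label{lem:sum}
$\sum_{t=1}^{T}h_t\le\bcost\,(1+\ln T)$.
\end{lemma}

\begin{proof}
Let $h$ be the $k$-th largest of $h_1,\dots,h_T$. At least $k$ of the disjoint
intervals $(\tau_{t-1},\tau_t]\subseteq(0,\bcost]$ contain a multiple of $h$, so
$h\le\bcost/k$. Sum over $k\le T$.
\end{proof}

\begin{theorem}[Work and span]
\label{thm:cost}
For a linear stencil over a ring that supports the FFT, and for every trajectory
with $T\ge2$, Algorithm~\ref{alg:main} has
\[
  \text{work }\ \Oh{(N+\bcost\log T)\log T},
  \qquad
  \text{span }\ \Oh{T(\log^2T+\log(N+\bcost))}.
\]
In particular its work is $\Oh{(\bcost+N)\log T\log(N+\bcost)}$ and its span is
$\Oh{T\log T\log(N+\bcost)}$.
\end{theorem}

\begin{proof}
A \emph{round of size $n$} will mean a constant number of convolutions and
cell-by-cell loops, each of length $\Oh n$, together with $\Oh{\log 2n}$ index
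operations. Every convolution involves a kernel of length at most $2T+1$. By
Theorem~\ref{thm:fft}, a round therefore has work $\Oh{n\log T}$ and span
$\Oh{\log 2n+\log^2T}$. The run divides into rounds as follows, where we use that
the clock advances by at least one per step.
\begin{itemize}
\item An execution of the loop body is a round of size $h_s$, since its kernels
  have radius below $2h_s$ by~\eqref{eq:inner}. By invariant (a), it occurs for a
  given $s$ only at the first $t>s$ with $h_t\ge h_s$, and so at most once.
\item The rest of a pass $t\le T$, including its oracle calls, is a round of size
  $h_t$, since its kernels have radius below $2h_t$ by~\eqref{eq:outer}.
\item The rest of the last pass is a round of size $N+\bcost$, since
  $|I(T)|\le N+\bcost$ and $T\le\bcost$.
\end{itemize}
So there are at most $2T+1$ rounds, each of size at most $N+\bcost$, which gives
the span. By Lemma~\ref{lem:sum} their sizes sum to $\Oh{N+\bcost\log T}$, which
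gives the work. The last claim follows from $2\le T\le\bcost$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Span.}
In~\cite[Theorem~3.5]{gregory2026}, a convolution of length $n$ is taken to have
span $\Oh{\log n}$. We did not need so strong a primitive. If it is assumed, our
$2T+1$ rounds have total span $\Oh{T\log(N+\bcost)}$.

\paragraph{The original write count.}
The clock also shortens the main estimate for Gregory's own schedule. His cursor
$C_w(t)$ is the set of $x$ with $a_{t-j}+j\le x<b_{t-j}-j$ for all $0\le j\le w$.
His shells at time $t$ are the sets $C_{2^i}(t)\setminus C_{2^{i+1}}(t)$ with
$2^{i+1}\mid t$. Let $w$ be the largest power of two dividing $t$, and let
$d=\tau_t-\tau_{t-w}$. The shells are disjoint subsets of $I(t)\setminus C_w(t)$,
and $C_w(t)\supseteq[a_t+d,\,b_t-d)$ by~\eqref{eq:clock}. So together they have
at most $2d$ cells. The times with a given $w$ have disjoint windows $(t-w,t]$,
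so their values of $d$ sum to at most $\bcost$. All shells together therefore
have at most $2(\lfloor\log T\rfloor+1)\bcost$ cells. This
is~\cite[Theorem~6.6]{gregory2026} with $2$ in place of $12$.

\end{document}
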